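# Linear dynamic programming principles for stochastic control problems with measurable costs, and a converse in the nondegenerate case

Claude

*Autonomous unpublished manuscript*

**Abstract.** For controlled diffusions with bounded Lipschitz coefficients and a compact control set, Goreac and Serea proved a linear dynamic programming principle for Lipschitz costs, and one inequality for certain semicontinuous costs. We show that equality holds for all bounded lower semianalytic costs, and that its validity for all bounded universally measurable costs is independent of ZFC. For uniformly elliptic dynamics, with the diffusion still controlled, it holds for this whole class in ZFC. If in addition the running cost is continuous in the control, the principle holds over the original controls, and for lower semianalytic terminal costs it has a converse. The value is then the upper envelope of the bounded solutions of the principle whose upper limit in time lies below the terminal cost at every point.

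**Keywords:** occupational measures; dynamic programming; measurable costs; capacities.

**AMS MSC:** 93E20; 49L20; 35K55; 03E35.

## 1 Introduction

Occupational measures turn a stochastic control problem into a linear program (see [3], [5], [15], [16], [22]). Let $\Theta$ denote the sets of constraints and $\Lambda$ the value, for a running cost $f$ and a terminal cost $g$. In their main result [17, Theorem 3.8], Goreac and Serea obtain an abstract dynamic programming principle for bounded costs, in which the intermediate state is a measure. Its linear form is

$$\Lambda(t_0,x_0)=\inf_{\gamma\in\Theta(t_0,t,x_0)}\Big(\int f\,d\gamma^1+\int\Lambda(t,y)\,\gamma^2(dy)\Big).\tag{1.1}$$

They prove (1.1) for Lipschitz costs. They prove only "$\ge$" for upper semicontinuous (u.s.c.) costs and, under a convexity assumption, for lower semicontinuous (l.s.c.) costs.

For problems posed on path space, discontinuous costs can be handled by test functions [4] or, if they are lower semianalytic, by measurable selection [12]. Larger classes have been reached in discrete time under determinacy axioms [30]. Recent work on nondegenerate problems with measurable data treats an infinite horizon [8], additive noise [10] or continuous boundary costs [7]. Duality with smooth test functions ([15], [1]) uses functions that are continuous up to the terminal time. A measurable terminal cost combined with a controlled diffusion raises a different difficulty. Terminal laws can be singular even under uniform ellipticity ([14], [18]), so the cost cannot be changed on a Lebesgue null set.

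This note improves [17, Theorem 3.8] in three ways.

* With no new assumption on the dynamics, (1.1) holds for all bounded lower semianalytic costs. For all bounded universally measurable costs, the class covered by the abstract principle, it is independent of ZFC.
* Under uniform ellipticity, (1.1) holds for that whole class. If $f$ is also continuous in the control, then $\Lambda$ is the value of the original problem, and the infimum may be restricted to the original controls. No convexity is needed.
* Under the last two assumptions, and for lower semianalytic $g$, the principle *characterizes* the value: $\Lambda$ is the supremum of its bounded solutions $w$ such that $\limsup_{t\uparrow T}w(t,z)\le g(z)$ for every $z$. For continuous $f$ that is Lipschitz in time and space, these solutions are the bounded classical solutions of the Hamilton–Jacobi–Bellman equation.

The lower semianalytic case of the first item can also be deduced by combining [12] with the representation theorems of [22] or [27]; we give a direct linear proof. The other assertions are, to our knowledge, new. The last one supplies, in the nondegenerate case, the characterization of the value that [17] names as its further goal.

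Section 2 recalls the linear formulation. Section 3.1 proves a disintegration property of the constraints, and section 3.2 derives the dynamic programming principles. Section 4 proves the converse. It ends with an example showing that the terminal condition of viscosity theory cannot replace ours.

## 2 Linear formulation of the control problem

Let $W$ be a $d$-dimensional Brownian motion on a filtered space $(\Omega,\mathcal F,(\mathcal F_t),\mathbb P)$ satisfying the usual conditions. Fix $T>0$ and a compact metric space $U$, and let $\mathcal U$ be the set of progressively measurable $U$-valued processes. For $u\in\mathcal U$, the process $X=X^{t,x,u}$ solves

$$dX_s=b(s,X_s,u_s)\,ds+\sigma(s,X_s,u_s)\,dW_s,\qquad X_t=x\in\mathbb R^N.\tag{2.1}$$

As in [17], $b$ and $\sigma$ are always bounded and uniformly continuous. They are Lipschitz in the state and Hölder in time, uniformly in the other variables. We write

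$$\mathcal L\phi(s,y,v)=\partial_t\phi(s,y)+\langle b(s,y,v),D\phi(s,y)\rangle+\tfrac12\mathrm{Tr}\big[\sigma\sigma^*(s,y,v)D^2\phi(s,y)\big].$$

### 2.1 Constraints and value functions

Let $0\le s<t\le T$ and $\mu\in\mathcal P(\mathbb R^N)$. The set $\Theta(s,t,\mu)$ consists of the pairs $\gamma=(\gamma^1,\gamma^2)$, where $\gamma^1$ is a measure of mass $t-s$ on $[s,t]\times\mathbb R^N\times U$ and $\gamma^2\in\mathcal P(\mathbb R^N)$, such that

$$\int\phi(t,\cdot)\,d\gamma^2-\int\phi(s,\cdot)\,d\mu=\int\mathcal L\phi\,d\gamma^1\qquad\text{for all }\phi\in C_b^{1,2}.\tag{2.2}$$

Unlike [17], we do not normalize $\gamma^1$. Pairs carry the narrow topology, and $\Theta(s,t,x)$ means $\Theta(s,t,\delta_x)$. By cut-off and density, it suffices to check (2.2) on a fixed countable family of test functions.

The occupational pair of a control $u$ is given by $\gamma^1(A)=\mathbb E\int_s^t1_A(r,X_r^{s,x,u},u_r)\,dr$ and $\gamma^2=\mathrm{Law}(X_t^{s,x,u})$. These pairs form the set $\Gamma(s,t,x)$.

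By *bounded costs* we mean bounded, universally measurable functions $f:[0,T]\times\mathbb R^N\times U\to\mathbb R$ and $g:\mathbb R^N\to\mathbb R$. A function $h$ is *lower semianalytic* if all the sets $\{h<c\}$ are analytic; this includes Borel functions. Put

$$J(\gamma)=\int f\,d\gamma^1+\int g\,d\gamma^2,\qquad \Lambda(t,\mu)=\inf_{\Theta(t,T,\mu)}J,\qquad V(t,x)=\inf_{\Gamma(t,T,x)}J.$$

We set $\Lambda(t,x)=\Lambda(t,\delta_x)$ and $\Lambda(T,\cdot)=V(T,\cdot)=g$. We write $\Lambda_g$ when the terminal cost varies.

**Theorem 2.1** ([17], Corollary 2.2, Remark 2.3, Theorems 2.4 and 3.8).

1. *For every choice of filtration, $\Theta(s,t,x)$ is compact and is the closed convex hull of $\Gamma(s,t,x)$.*
2. *For bounded costs and $t_0<t<T$,*
$$\Lambda(t_0,x_0)=\inf_{\gamma\in\Theta(t_0,t,x_0)}\Big(\int f\,d\gamma^1+\Lambda(t,\gamma^2)\Big).\tag{2.3}$$
3. *For bounded continuous costs, $\Lambda$ is the unique bounded continuous viscosity solution, with terminal value $g$, of*
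$$-\inf_{v\in U}\big\{\mathcal Lw(t,x,v)+f(t,x,v)\big\}=0\quad\text{in }(0,T)\times\mathbb R^N.\tag{2.4}$$

In [17], the constraints starting from a measure also include moment bounds. Dropping them preserves "$\ge$" in (2.3), and "$\le$" follows by adding the identities (2.2) on $[t_0,t]$ and $[t,T]$.

We shall repeatedly use the following elementary fact.

**(M)** If bounded l.s.c. functions on a compact set increase to a limit, then their minima increase to the minimum of the limit.

### 2.2 Nondegenerate dynamics

Some of our results assume that, for some $\lambda>0$,

$$\sigma\sigma^*(t,x,v)\ge\lambda I\qquad\text{for all }(t,x,v).\tag{E}$$

**Proposition 2.2.** *Assume (E). There are $C_1,\alpha>0$, depending only on $N$, $\lambda$ and upper bounds for $|b|$, $|\sigma|$ and $T$, such that for bounded costs with $|f|,|g|\le B$,*

$$|\Lambda(t,x)-\Lambda(t',x')|\le C_1B\Big(\frac{|x-x'|+\sqrt{t'-t}}{\sqrt{T-t'}}\Big)^{\alpha},\qquad t\le t'<T.\tag{2.5}$$

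*Moreover, there are bounded l.s.c. majorants $(f_n,g_n)$ of $(f,g)$ whose values $\Lambda_n$ decrease to $\Lambda$ on $[0,T)\times\mathbb R^N$.*

*Proof.* For continuous costs, apply the interior Krylov–Safonov estimate ([21]; see [6] for viscosity solutions) to (2.4) on a cylinder of radius $\sqrt{T-t}$. This gives (2.5) when the ratio on the right is at most $1/2$. Otherwise, use $|\Lambda|\le(1+T)B$. By (M), the estimate extends to l.s.c. costs.

For general costs, outer regularity of each measure shows that $\Lambda$ is the infimum of the values of all l.s.c. majorants bounded by $B$. This proves (2.5). These majorants are stable under minima. Hence a decreasing sequence of them attains the infimum on a countable dense set, and then everywhere by (2.5). $\square$

**Proposition 2.3.** *Assume (E), and let the bounded cost $f$ be continuous in $v$. On each $\Theta(s,t,x)$, the map $\gamma\mapsto\int f\,d\gamma^1$ is a uniform limit of maps $\gamma\mapsto\int f_n\,d\gamma^1$ with $f_n$ bounded and continuous. In particular, it is continuous. One may take $f$ to be Borel without changing any of these maps.*

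*Proof.* Krylov's estimate [20, Chapter 2] gives $\int h(r,y)\,d\gamma^1\le C\|h\|_{L^{N+1}}$ for $h\ge0$ and $\gamma\in\Gamma(s,t,x)$. By Theorem 2.1(1), it extends to $\Theta(s,t,x)$, first for $h\in C_c$ and then for Borel $h$.

The map $(r,y)\mapsto f(r,y,\cdot)$ is bounded and Lebesgue measurable, with values in the separable space $C(U)$. It therefore has a Borel version, and it is a limit in $L^{N+1}_{\rm loc}$ of uniformly bounded continuous maps. Krylov's estimate and the tightness of $\Theta(s,t,x)$ give the conclusion. $\square$

## 3 The linear principle for bounded costs

### 3.1 A disintegration property

The semigroup property of [17] splits a constraint in time. We also need to split it according to the initial state. The separation argument below is in the spirit of Strassen [26], and the convexity inequality is of the kind used by Echeverría [11].

**Proposition 3.1.** *For every $\eta\in\Theta(s,t,\mu)$, there is a Borel map $y\mapsto\eta_y$ such that $\eta_y\in\Theta(s,t,y)$ for $\mu$-almost every $y$ and $\eta=\int\eta_y\,\mu(dy)$.*

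*Proof.* First let $\mu=\mu_1+\dots+\mu_n$ with $\mu_i\ge0$. Let $\mathcal C$ be the set of nonnegative $(p,q)\in L^\infty(\eta^1)^n\times L^\infty(\eta^2)^n$ with $\sum p_i=1$ and $\sum q_i=1$. It is convex and weak\* compact. For $\Phi=(\phi_i)\in(C_b^{1,2})^n$, set

$$R(p,q;\Phi)=\sum_i\Big(\int q_i\phi_i(t,\cdot)\,d\eta^2-\int p_i\mathcal L\phi_i\,d\eta^1-\int\phi_i(s,\cdot)\,d\mu_i\Big).$$

Let $\psi=\varepsilon\log\sum_ie^{\phi_i/\varepsilon}$ and $\theta_i=e^{(\phi_i-\psi)/\varepsilon}$. Then $\max_i\phi_i\le\psi\le\max_i\phi_i+\varepsilon\log n$, and

$$\mathcal L\psi=\sum_i\theta_i\mathcal L\phi_i+\frac1{2\varepsilon}\Big(\sum_i\theta_i|\sigma^*D\phi_i|^2-\Big|\sum_i\theta_i\sigma^*D\phi_i\Big|^2\Big)\ge\min_i\mathcal L\phi_i.$$

Apply (2.2) to $\psi$ and let $\varepsilon\to0$. This gives

$$\sum_i\int\phi_i(s,\cdot)\,d\mu_i\le\int\max_i\phi_i(t,\cdot)\,d\eta^2-\int\min_i\mathcal L\phi_i\,d\eta^1,$$

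that is, $\max_{\mathcal C}R(\cdot\,;\Phi)\ge0$ for every $\Phi$. The linear forms $R(p,q;\cdot)$ make up a convex set that is compact for pointwise convergence. By the separation theorem, one of them is zero. For this $(p,q)$, the pairs $\eta_i=(p_i\eta^1,q_i\eta^2)$ add up to $\eta$ and satisfy (2.2) with initial measures $\mu_i$. Testing with $1$ and with the time variable shows that their masses are $(t-s)\mu_i(\mathbb R^N)$ and $\mu_i(\mathbb R^N)$.

Now take Borel maps $\pi_k:\mathbb R^N\to\mathbb R^N$ with finite range such that $\pi_k(y)\to y$ for all $y$. Apply the above to the restrictions of $\mu$ to the level sets $\{\pi_k=y_i\}$, and put $\Pi_k^j=\sum_i\delta_{y_i}\otimes\eta_i^j$ for $j=1,2$. The second marginal of $\Pi^j_k$ is $\eta^j$. The first marginals converge to $(t-s)\mu$ and $\mu$, respectively. Hence a subsequence converges narrowly to some $(\Pi^1,\Pi^2)$, which we disintegrate as $\Pi^j=\mu(dy)\,\eta_y^j$.

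For $\chi\in C_b(\mathbb R^N)$, multiply the identity for $\eta_i$ by $\chi(y_i)$, sum over $i$ and pass to the limit. We obtain

$$\int\chi(y)\Big(\int\phi(t,\cdot)\,d\eta_y^2-\phi(s,y)-\int\mathcal L\phi\,d\eta_y^1\Big)\mu(dy)=0.$$

Since countably many $\phi$ suffice, $\eta_y\in\Theta(s,t,y)$ for $\mu$-almost every $y$. $\square$

Rosłanowski and Shelah [23] proved that the following statement is consistent with ZFC, provided ZFC is consistent.

**(RS)** Every function from $\mathbb R$ to $\mathbb R$ agrees with some Borel function on a set of positive outer Lebesgue measure.

**Proposition 3.2.** *Let $\mathcal Y$ be a Polish space and $\mu\in\mathcal P(\mathbb R^N)$. Let $A\subset\mathbb R^N\times\mathcal Y$ have a nonempty section at every $y\in\mathbb R^N$. Suppose that $A$ is analytic, or that $A$ is universally measurable and (RS) holds. Then some Borel map $S$ satisfies $(y,S(y))\in A$ for $\mu$-almost every $y$.*

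*Proof.* The analytic case follows from the Jankov–von Neumann theorem [2, Proposition 7.49].

In the second case, by exhaustion, it is enough to find a Borel selector on a positive-measure part of any Borel set $E$ with $\mu(E)>0$. This is immediate if $E$ contains an atom. Otherwise, $E$ with the normalized measure $\mu$ is Borel isomorphic to $\mathbb R$ with a Gaussian measure [19, 17.41]. Also, $\mathcal Y$ is Borel isomorphic to a Borel subset of $\mathbb R$.

Choose an arbitrary selector $S_0$ of $A$. By (RS), it agrees with a Borel map $S:E\to\mathcal Y$ on a set that is not $\mu$-null. The set $\{y\in E:(y,S(y))\in A\}$ is universally measurable and contains $\{S=S_0\}$. It therefore has positive measure. $\square$

### 3.2 Dynamic programming principles

If $\Lambda(t,\cdot)$ is not measurable, the last integral in (1.1) is read as the upper integral $\int^*$, that is, the infimum of the integrals of bounded Borel majorants.

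**Theorem 3.3** (Dynamic programming principles). *Let $f,g$ be bounded costs, $0\le t_0<t<T$ and $x_0\in\mathbb R^N$.*

1. *The inequality "$\ge$" in (1.1) always holds. If $f$ and $g$ are lower semianalytic, then so is $\Lambda(t,\cdot)$, and (1.1) holds.*
2. *Under (RS), (1.1) holds for all bounded costs. Under the continuum hypothesis, it fails for a system in $\mathbb R^2$ with $f=0$ and $g$ an indicator function. Thus, if ZFC is consistent, the validity of (1.1) for all systems (2.1) and all bounded costs is independent of ZFC.*
3. *Under (E), (1.1) holds for all bounded costs. If moreover $f$ is continuous in $v$, then $V=\Lambda$ and*
$$\Lambda(t_0,x_0)=\inf_{u\in\mathcal U}\mathbb E\Big[\int_{t_0}^tf(s,X_s^{t_0,x_0,u},u_s)\,ds+\Lambda(t,X_t^{t_0,x_0,u})\Big].\tag{3.1}$$

**Remark 3.4.** Assertion 1 contains assertions 2 and 3 of [17, Theorem 3.8]. Without (E), the equality $V=\Lambda$ can fail already for l.s.c. costs [17, Remark 2.5].

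*Proof.* By (2.3), each inequality in (1.1) follows from the corresponding inequality in

$$\Lambda(t,\mu)=\int^*\Lambda(t,y)\,\mu(dy),\qquad\mu\in\mathcal P(\mathbb R^N).\tag{3.2}$$

For any Borel mixture $\eta=\int\eta_y\,\mu(dy)$, we have $J(\eta)=\int J(\eta_y)\,\mu(dy)$. Indeed, each cost lies between two Borel functions that have the same integral against the corresponding component of $\eta$.

**1.** Proposition 3.1 and the bound $J(\eta_y)\ge\Lambda(t,y)$ give "$\ge$" in (3.2).

For the reverse inequality, let $h\ge\Lambda(t,\cdot)$ be bounded and Borel, and let $\varepsilon>0$. The set $\mathcal G=\{(y,\eta):\eta\in\Theta(t,T,y)\}$ is closed, and

$$A=\{(y,\eta)\in\mathcal G:\ J(\eta)<h(y)+\varepsilon\}$$

has nonempty sections. If the costs are lower semianalytic, so is $J$ [2, Corollary 7.48.1]. Hence $A$ is analytic, and $\Lambda(t,\cdot)$ is lower semianalytic by projection. Let $y\mapsto\eta_y$ be a selector given by Proposition 3.2. Its mixture lies in $\Theta(t,T,\mu)$ and has cost at most $\int h\,d\mu+\varepsilon$. This proves (3.2).

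**2.** For bounded costs, $J$ is universally measurable [2, Corollary 7.46.1], and hence so is $A$. Under (RS), the preceding proof of (3.2) therefore applies.

Now assume the continuum hypothesis. We use a device similar to Fremlin's in [23, Proposition 0.2]. There is a Luzin set $L\subset[0,1]$, that is, a set of the cardinality of the continuum that meets every meager set in a countable set. Every finite atomless measure is carried by a meager set, so $L$ is null for it.

Let $G\subset\mathbb R^2$ be the graph of a bijection $\beta:\mathbb R\to L$. Let $m$ be a finite atomless measure on $\mathbb R^2$, and let $S$ be the set of atoms of its second marginal. Then $G\cap(\mathbb R\times S)$ is countable and $\mathbb R\times(L\setminus S)$ is $m$-null. Thus $G$ is null for every such $m$. In particular, $G$ is universally measurable.

Take $T=3$, $U=[-1,1]$, $f=0$, $g=1-1_G$ and

$$dX^1_s=\min\{1,(1-s)^+\}\,dW_s,\qquad dX^2_s=u_s\,ds.$$

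By Theorem 2.1(1), for every $\gamma\in\Theta(0,3,0)$ the first marginal of $\gamma^2$ is a nondegenerate Gaussian law. Hence $\gamma^2$ is atomless, and $\Lambda(0,0)=1$.

On the other hand, if $|y_2|\le1$, the constant control $(\beta(y_1)-y_2)/2$ leads from $(1,y)$ into $G$. So $\Lambda(1,y)=0$ on the strip $\{|y_2|\le1\}$. This strip carries $\gamma^2$ for every $\gamma\in\Theta(0,1,0)$. For $t_0=0$, $x_0=0$ and $t=1$, the two sides of (1.1) are therefore $1$ and $0$.

**3.** With the majorants of Proposition 2.2, the proof of assertion 1 gives

$$\Lambda(t,\mu)\le\Lambda_n(t,\mu)=\int\Lambda_n(t,y)\,\mu(dy)\longrightarrow\int\Lambda(t,y)\,\mu(dy).$$

This proves (3.2).

Let $f$ be continuous in $v$. By Propositions 2.2 and 2.3, the functional minimized in (1.1) is affine and continuous. Theorem 2.1(1) then gives (3.1).

It remains to prove $V(t_0,x_0)\le\Lambda(t_0,x_0)$. By Proposition 2.3, we may assume that $f$ is continuous. Passing to a majorant of nearly the same value, we may assume that $g$ is l.s.c. Then $\Lambda$ is continuous for $t<T$. By (M) and Theorem 2.1(3), it is also l.s.c. on $[0,T]\times\mathbb R^N$.

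Fix $\varepsilon>0$ and times $t_0<t_1<\cdots$ increasing to $T$. For each $k$ and $y$, apply (3.1) in the filtration generated by the increments of $W$ after $t_k$. We obtain a control $u^{k,y}$, adapted to these increments, such that

$$\mathbb E\Big[\int_{t_k}^{t_{k+1}}f(s,X_s^{t_k,y',u^{k,y}},u_s^{k,y})\,ds+\Lambda(t_{k+1},X_{t_{k+1}}^{t_k,y',u^{k,y}})\Big]<\Lambda(t_k,y')+2^{-k-1}\varepsilon$$

at $y'=y$. Both sides are continuous in $y'$, so the inequality holds near $y$. Countably many of these neighborhoods cover $\mathbb R^N$. They yield a Borel partition, with one control assigned to each cell.

Define $u\in\mathcal U$ recursively: on $[t_k,t_{k+1})$, use the control assigned to the cell containing $X_{t_k}$. Since the increments are independent of $\mathcal F_{t_k}$, conditioning and summing give

$$\mathbb E\Big[\int_{t_0}^{t_k}f(s,X_s,u_s)\,ds+\Lambda(t_k,X_{t_k})\Big]\le\Lambda(t_0,x_0)+\varepsilon.$$

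Lower semicontinuity gives $\liminf_k\Lambda(t_k,X_{t_k})\ge g(X_T)$. By Fatou's lemma, $V(t_0,x_0)\le\Lambda(t_0,x_0)+\varepsilon$. $\square$

## 4 A converse to the dynamic programming principle

Throughout this section, (E) holds and the bounded cost $f$ is continuous in $v$. By Proposition 2.3, we take $f$ to be Borel. Let $\mathcal S$ be the set of bounded Borel functions $w$ on $[0,T)\times\mathbb R^N$ such that

$$w(s,x)=\inf_{\gamma\in\Theta(s,t,x)}\Big(\int f\,d\gamma^1+\int w(t,y)\,\gamma^2(dy)\Big),\qquad 0\le s<t<T,\ x\in\mathbb R^N.\tag{4.1}$$

This condition does not involve $g$, and $\Lambda_g\in\mathcal S$ for every bounded cost $g$. We shall single out $\Lambda_g$ by means of the *upper trace*

$$w^*(z)=\limsup_{t\uparrow T}w(t,z).$$

### 4.1 Estimates near the terminal time

Fix $t_0<T$ and $x_0$, and write $X=X^{t_0,x_0,u}$. All constants below are independent of $u\in\mathcal U$. Since $b$ and $\sigma$ are bounded,

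$$\mathbb E\big[\exp\big(|X_t-X_s|/\sqrt{t-s}\big)\,\big|\,\mathcal F_s\big]\le C_0,\qquad t_0\le s<t\le T.\tag{4.2}$$

The first lemma is a standard support estimate.

**Lemma 4.1.** *For $\delta\in(0,1]$ and $M\ge0$, there is $p(\delta,M)\in(0,1)$ such that, for $t_0\le s<t\le T$ and every $\mathcal F_s$-measurable $\zeta$,*

$$\mathbb P\big(|X_t-\zeta|\le\delta\sqrt{t-s}\,\big|\,\mathcal F_s\big)\ge p(\delta,M)\quad\text{on }\{|X_s-\zeta|\le M\sqrt{t-s}\}.$$

*Proof.* For $\tau\in[0,1]$, put $Y_\tau=(t-s)^{-1/2}\big(X_{s+\tau(t-s)}-(1-\tau)X_s-\tau\zeta\big)$. On the given event, $Y$ starts from $0$, has diffusion matrix $\sigma\sigma^*$, and has drift bounded by $\sqrt T\|b\|_\infty+M$.

Let $\rho(y)=(\delta^2-|y|^2)^+$. The drift of $\rho^3(Y)$ is at least

$$12\lambda\rho|Y|^2-C\rho^2=12\lambda\delta^2\rho-(C+12\lambda)\rho^2\ge-C'\rho^3.$$

Hence $\mathbb E[\rho^3(Y_1)\mid\mathcal F_s]\ge e^{-C'}\delta^6$. To conclude, use $\rho^3\le\delta^61_{\{|y|<\delta\}}$. $\square$

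**Lemma 4.2.** *For $\delta\in(0,1]$, $\varepsilon>0$ and $s\in[t_0,T)$, there is a finite set $\mathcal T\subset[s,T)$, independent of $u$, such that*

$$\mathbb P\big(|X_t-X_T|\le\delta\sqrt{T-t}\ \text{ for some }t\in\mathcal T\,\big|\,\mathcal F_s\big)\ge1-\varepsilon.$$

*Proof.* For $\theta\in(0,1)$, let $r_j=\theta^j\sqrt{T-s}$, $s_j=T-r_j^2$ and $\mathcal T=\{s_0,\dots,s_{n-1}\}$.

By Lemma 4.1, the conditional probability that $|X_{s_{j+1}}-X_{s_j}|>\delta r_j/2$ for all $j<n$ is at most $(1-p(\delta/2,0))^n$. By (4.2), the conditional probability that $|X_T-X_{s_{j+1}}|>\delta r_j/2$ for some $j<n$ is at most $nC_0e^{-\delta/(2\theta)}$. Choose first $n$ large and then $\theta$ small. $\square$

The next estimate is a version, for arbitrary controls, of the doubling property of Safonov and Yuan [24].

**Lemma 4.3.** *Let $r_*=\sqrt{(T-t_0)/2}$, $R>0$, $M\ge2$ and $\delta\in(0,1]$. There is $C$ such that, whenever $|z|\le R$ and $0<Mr\le r_*$,*

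$$\mathbb P(|X_T-z|\le Mr)\le C\min\big\{\mathbb P(|X_{T-r^2}-z|\le\delta r),\ \mathbb P(|X_T-z|\le\delta r)\big\}.$$

*Proof.* It suffices to show that

$$\mathbb P(|X_T-z|\le r)\le C\,\mathbb P(|X_{T-r^2}-z|\le r),\qquad 0<r\le r_*.\tag{4.3}$$

Indeed, one then uses (4.3) at radius $Mr$, followed by Lemma 4.1 with constant $p(\delta/M,2)$, from time $T-M^2r^2$ to time $T-r^2$ or $T$.

Let $r_j=2^jr$ and $T_j=T-r_j^2$, and let $n$ be the largest index with $r_n\le r_*$. For a number $L>1$ to be chosen, put

$$m_j=\mathbb P(|X_{T_j}-z|\le r_j),\qquad A_j=\{|X_{T_j}-z|\le Lr_j\}.$$

For $1\le j\le n$, Lemma 4.1 on $[T_j,T_{j-1}]$ gives $m_{j-1}\ge p\,m_j$ and $m_{j-1}\ge p_L\mathbb P(A_j)$, where $p=p(1/2,2)$ and $p_L=p(1/2,2L)$. On $[t_0,T_n]$, it gives $m_n\ge c:=p(1/3,(R+|x_0|)/r_*)$. Consequently,

$$\mathbb P(A_j)\le p_L^{-1}p^{1-j}m_0,\qquad 1\le c^{-1}p^{-n}m_0.\tag{4.4}$$

Let $E_j=\{|X_T-z|\le r\}\setminus(A_1\cup\dots\cup A_j)$. Set $\xi_1=|X_T-X_{T_1}|/r_1$, and $\xi_k=|X_{T_{k-1}}-X_{T_k}|/r_k$ for $k\ge2$. On $E_j$, for $1\le i\le j$,

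$$L-1\le|X_{T_i}-X_T|/r_i\le\sum_{k\le i}2^{k-i}\xi_k.$$

Summing over $i$ gives $\sum_{k\le j}\xi_k\ge(L-1)j/2$. By (4.2) and successive conditioning,

$$\mathbb P(E_j\mid\mathcal F_{T_j})\le\big(C_0e^{-(L-1)/2}\big)^j\le(p/2)^j$$

once $L$ is large. Such a choice is possible because $p$ does not depend on $L$.

Finally, $E_0\subset E_n\cup\bigcup_{j=1}^n(E_{j-1}\cap A_j)$ and $A_j\in\mathcal F_{T_{j-1}}$. With (4.4), this yields

$$\mathbb P(E_0)\le(p/2)^n+\sum_{j=1}^n(p/2)^{j-1}\mathbb P(A_j)\le(c^{-1}+2p_L^{-1})\,m_0,$$

which is (4.3). $\square$

### 4.2 Upper traces of subsolutions

**Definition 4.4.** A set $Z\subset\mathbb R^N$ is *negligible* if, for all $t_0<T$, $x_0\in\mathbb R^N$ and $\varepsilon>0$, there is an open set $O\supset Z$ such that $\gamma^2(O)\le\varepsilon$ for every $\gamma\in\Theta(t_0,T,x_0)$.

Countable unions of negligible sets are negligible. Since $\gamma\mapsto\gamma^2(O)$ is affine and l.s.c., it is enough to check the bound on $\Gamma(t_0,T,x_0)$.

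For $B>\sup|f|$, let $B_1=(1+T)B$. Let $\mathcal K_B$ be the set of functions $w$ on $[0,T)\times\mathbb R^N$ that satisfy $|w|\le B_1$, the estimate (2.5), and the inequality "$\le$" in (4.1). This set is stable under suprema of nonempty families and under decreasing limits of sequences. It contains $\Lambda_g$ whenever $|g|\le B$. Every $w\in\mathcal S$ belongs to $\mathcal K_B$ for large $B$: apply Proposition 2.2 with horizon $t$, and let $t\uparrow T$.

**Proposition 4.5.** *Let $w\in\mathcal K_B$. For every control, $w(t,X_t)+\int_{t_0}^tf(r,X_r,u_r)\,dr$ is a submartingale on $[t_0,T)$. If $g$ is a bounded cost and $w^*\le g$ outside a negligible set, then $w\le\Lambda_g$.*

*Proof.* Let $t_0\le s<t<T$. Take the conditional expectation, given $\mathcal F_s$, of the pair of random measures $\big(\int_s^t\delta_{(r,X_r,u_r)}dr,\ \delta_{X_t}\big)$. By Itô's formula for countably many test functions, it belongs almost surely to $\Theta(s,t,X_s)$. The inequality in (4.1) then gives the submartingale property.

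The submartingale is bounded and continuous, so $\ell=\lim_{t\uparrow T}w(t,X_t)$ exists almost surely. Apply Lemma 4.2 with $\delta=1/n$, $\varepsilon=2^{-n}$ and starting times tending to $T$. By the Borel–Cantelli lemma, there are almost surely times $\tau_n\to T$ with $|X_{\tau_n}-X_T|/\sqrt{T-\tau_n}\to0$. By (2.5),

$$\ell=\lim_nw(\tau_n,X_T)\le w^*(X_T)\le g(X_T)\quad\text{almost surely}.$$

Hence $w\le V$, and $V=\Lambda_g$ by Theorem 3.3(3). $\square$

The main step is that, outside a negligible set, the upper trace commutes with countable suprema.

**Proposition 4.6.** *If $w_k\in\mathcal K_B$ for $k\ge1$ and $w=\sup_kw_k$, then $\{w^*>\sup_kw_k^*\}$ is negligible.*

*Proof.* It is enough to treat, for rational $\ell$ and rational $\kappa,R>0$, the set

$$Z=\{z:\ |z|<R,\quad w^*(z)>\ell+4\kappa,\quad w_k^*(z)<\ell\ \text{ for all }k\}.$$

We may assume that $Z\neq\emptyset$, so that $\ell>-B_1$. Fix $(t_0,x_0)$ and put $c=\kappa/(6B_1)$. Choose $\delta\in(0,1]$ with $C_1B(2\delta)^\alpha\le\kappa$, and $M\ge2$ with $C_0e^{1-M}\le c$.

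*Step 1. For every $z\in Z$, there are arbitrarily small $r$ and compact sets $F\subset\overline B(z,Mr)\setminus Z$ such that*

$$\mathbb P(X_T\in F)\ge c\,\mathbb P(|X_{T-r^2}-z|\le\delta r)\qquad\text{for all }u\in\mathcal U.\tag{4.5}$$

There are arbitrarily small $r$ such that $s=T-r^2\ge t_0$, $Br^2\le\kappa$, and $w_k(s,z)>\ell+4\kappa$ for some $k$. Fix such $r$ and $k$. We work on the event $E=\{|X_s-z|\le\delta r\}$, where $w_k(s,X_s)>\ell+3\kappa$ by (2.5).

Let $\tau$ be the first time $t\in[s,T)$ at which $w_k(t,X_t)\le\ell+\kappa$, with $\tau=\infty$ if there is none. For $t\in[s,T)$, optional stopping gives

$$\ell+2\kappa\le\mathbb E[w_k(\tau\wedge t,X_{\tau\wedge t})\mid\mathcal F_s]\le\ell+\kappa+2B_1\mathbb P(\tau>t\mid\mathcal F_s).$$

Hence $\mathbb P(\tau=\infty\mid\mathcal F_s)\ge3c$ on $E$.

For $n\ge1$, let $s_n=T-r^2/n$ and

$$Z_n=\{y:\ w_k(t,y)<\ell\ \text{ for all }t\in[s_n,T)\}.$$

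These sets cover $Z$. Let $\mathcal T_n$ be given by Lemma 4.2 for $(\delta,2^{-n}c,s_n)$. Let $G_n$ be the open neighborhood of $Z_n$ of radius $\delta\sqrt{T-\max\mathcal T_n}$.

Suppose that $X_T\in G_n$ and that the event in Lemma 4.2 occurs. Then $|X_t-y|\le2\delta\sqrt{T-t}$ for some $t\in\mathcal T_n$ and $y\in Z_n$. It follows that $w_k(t,X_t)<\ell+\kappa$, and so $\tau<\infty$. The open set $G=\bigcup_nG_n$ therefore contains $Z$ and satisfies

$$\mathbb P(\tau=\infty,\ X_T\in G\mid\mathcal F_s)\le c.$$

By (4.2), we also have $\mathbb P(|X_T-z|>Mr\mid\mathcal F_s)\le c$ on $E$. Thus $F=\overline B(z,Mr)\setminus G$ satisfies $\mathbb P(X_T\in F\mid\mathcal F_s)\ge c$ on $E$. Since $F$ does not depend on $u$, this proves (4.5).

*Step 2. Iteration over dyadic cubes.* Let $\nu$ range over the laws of $X_T$ for $u\in\mathcal U$. We use the $3^N$ shifted dyadic systems

$$\mathcal D^e=\big\{2^{-j}\big([0,1)^N+m+(-1)^je\big):\ j\in\mathbb Z,\ m\in\mathbb Z^N\big\},\qquad e\in\{0,\tfrac13,\tfrac23\}^N.$$

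By the standard one-third lemma, every closed ball of radius $\rho$ lies in a cube from one of these systems whose diameter is at most $C_N\rho$. Take such a cube $Q\supset\overline B(z,Mr)$ in Step 1. For small $r$, Lemma 4.3 and (4.5) give

$$\nu(F)\ge c'\,\nu\big(\overline B(z,C_NMr)\big)\ge c'\nu(Q),$$

with $c'\in(0,1)$ independent of $z$, $r$ and $\nu$.

Call a cube $Q$ *good* if it meets $Z$, has diameter at most $\min\{1,r_*/2\}$, and contains a compact set $F_Q$ disjoint from $Z$ with $\nu(F_Q)\ge c'\nu(Q)$ for all $\nu$. Let $Z^e$ be the set of points of $Z$ that lie in arbitrarily small good cubes of $\mathcal D^e$. We have shown that $Z=\bigcup_eZ^e$.

Fix $e$, and let $\mathcal Q_0$ be the family of maximal good cubes of $\mathcal D^e$. Given $\mathcal Q_j$, form $\mathcal Q_{j+1}$ by taking, for each $Q\in\mathcal Q_j$, the maximal good cubes of $\mathcal D^e$ contained in $Q\setminus F_Q$. Each family is disjoint. Each covers $Z^e$, because $F_Q$ is closed and misses $Z$. By induction,

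$$\sum_{Q\in\mathcal Q_j}\nu(Q)\le(1-c')^j.$$

Replace each $Q\in\mathcal Q_j$ by the concentric open ball of radius $2\,\mathrm{diam}\,Q$. By Lemma 4.3, with $M=2\sqrt N$ and $\delta=1/3$, this ball has measure at most $C\nu(Q)$. The union of these balls is an open set containing $Z^e$, and its measure is at most $C(1-c')^j$ for every $\nu$. Letting $j\to\infty$ and taking the union over $e$ completes the proof. $\square$

### 4.3 Characterization of the value function

**Theorem 4.7** (Converse principle). *Assume (E). Let the bounded cost $f$ be continuous in $v$, and let $g$ be bounded and lower semianalytic.*

1. *$\Lambda$ is the largest $w\in\mathcal S$ such that $w^*\le g$ outside a negligible set.*
2. *On $[0,T)\times\mathbb R^N$,*
$$V=\Lambda=\sup\Big\{w\in\mathcal S:\ \limsup_{t\uparrow T}w(t,z)\le g(z)\ \text{ for every }z\in\mathbb R^N\Big\}.\tag{4.6}$$
3. *If $f$ is also Lipschitz in $(t,x)$, uniformly in $v$, then $\mathcal S$ is the set of bounded continuous functions on $[0,T)\times\mathbb R^N$ that are classical solutions of (2.4).*

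**Remark 4.8.** Assertion 1 is a Fatou-type statement (compare [13]), in which the exceptional set is small for all controls simultaneously. The plan of deriving monotone continuity from a limit theorem, and then applying Choquet's theorem, is borrowed from game-theoretic probability ([25], [28]). There the terminal condition concerns whole paths. Proposition 4.6 allows us to impose it on the state space.

*Proof.* Choose $B>\max\{\sup|f|,\sup|g|\}$.

**1.** For an arbitrary function $h:\mathbb R^N\to[-B,B]$, define

$$D_h=\sup\{w\in\mathcal K_B:\ w^*\le h\text{ outside a negligible set}\}.$$

The family contains the value for the constant terminal cost $-B$, so $D_h\in\mathcal K_B$. By equicontinuity, $D_h$ is the supremum of a countable subfamily. Proposition 4.6 therefore gives

$$D_h^*\le h\quad\text{outside a negligible set}.\tag{4.7}$$

The map $h\mapsto D_h$ is nondecreasing and has three further properties.

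(a) *If $h_n\downarrow h$, then $D_{h_n}\downarrow D_h$.* The limit $w$ belongs to $\mathcal K_B$ and satisfies $w\ge D_h$. By (4.7), $w^*\le\inf_nh_n=h$ outside a negligible set. Hence $w\le D_h$.

(b) *If $h$ is l.s.c., then $D_h=\Lambda_h$.* Proposition 4.5 gives "$\le$". Take Lipschitz functions $h_n\uparrow h$ with values in $[-B,B]$. Since $|\Lambda_{h_n}(t,\cdot)-h_n|\le C_n\sqrt{T-t}$, we have $\Lambda_{h_n}^*=h_n\le h$, and so $\Lambda_{h_n}\le D_h$. By (M) and Proposition 2.3, $\Lambda_{h_n}\uparrow\Lambda_h$.

(c) *If l.s.c. functions $h_n$ increase to $h$, then $D_{h_n}\uparrow D_h$.* This follows from (b), (M) and Proposition 2.3.

Fix $(t_0,x_0)$. For $A\subset\mathbb R^N\times[-B,B]$, put

$$h_A(z)=\inf\big(\{B\}\cup\{a:(z,a)\in A\}\big),\qquad I(A)=-D_{h_A}(t_0,x_0).$$

The set function $I$ is nondecreasing. By (a), it is continuous along increasing sequences of sets. If $K$ is compact, then $h_K$ is l.s.c., and if compact sets $K_n$ decrease to $K$, then $h_{K_n}\uparrow h_K$. By (c), $I$ is thus continuous along decreasing sequences of compact sets.

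Choquet's theorem [9, III.28] states that such a set function satisfies $I(A)=\sup\{I(K):K\subset A\text{ compact}\}$ for every analytic set $A$. The set $A=\{(z,a):g(z)<a\le B\}$ is analytic, and $h_A=g$. Since $h_K\ge g$ for $K\subset A$, property (b) gives

$$D_g(t_0,x_0)=\inf_{K\subset A\text{ compact}}\Lambda_{h_K}(t_0,x_0)\ge\Lambda_g(t_0,x_0).$$

Proposition 4.5 gives the opposite inequality. Hence $\Lambda=D_g$, and (4.7) shows that $\{\Lambda^*>g\}$ is negligible. Maximality in $\mathcal S$ follows from Proposition 4.5, with a larger $B$ if necessary.

**2.** By assertion 1, every competitor in (4.6) lies below $\Lambda$. Fix $(t_0,x_0)$ and $\varepsilon>0$. Choose an open set $O\supset\{\Lambda^*>g\}$ with $\gamma^2(O)\le\varepsilon$ on $\Theta(t_0,T,x_0)$. Let $g'=-B$ on $O$ and $g'=g$ elsewhere, and put $w=\Lambda_{g'}\in\mathcal S$.

Outside $O$, we have $w^*\le\Lambda^*\le g$. For $z\in O$ and any control,

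$$w(t,z)\le B(T-t)-B+2B\,\mathbb P(X_T^{t,z,u}\notin O)\longrightarrow-B\le g(z)\qquad\text{as }t\uparrow T.$$

So $w$ is a competitor. It satisfies $w(t_0,x_0)\ge\Lambda(t_0,x_0)-2B\varepsilon$, which proves (4.6).

**3.** Elements of $\mathcal S$ are continuous. Apply Theorem 2.1(3) with each horizon $t<T$. It shows that a bounded continuous function belongs to $\mathcal S$ if and only if it is a viscosity solution of (2.4). This is a uniformly parabolic Bellman equation whose data are Hölder continuous, uniformly in $v$. Its continuous viscosity solutions are therefore classical, by the interior Evans–Krylov and Schauder theory (see [29]). $\square$

In viscosity theory, the terminal condition for subsolutions is

$$\limsup_{(t,y)\to(T,z)}w(t,y)\le g(z)\qquad\text{for every }z.\tag{4.8}$$

With this condition in place of ours, (4.6) is false, even for Borel $g$.

**Example 4.9.** By [14] (see also [18]), there is a coefficient $a(t,y)$, with values in an interval $[a_1,a_2]\subset(0,\infty)$, such that the diffusion $dY=\sqrt{a(t,Y)}\,dW$, $Y_0=0$, has a singular law at time $T$. Take $U=[\sqrt{a_1},\sqrt{a_2}]$, $f=0$ and

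$$dX^1_s=u_s\,dW^1_s,\qquad dX_s^2=dW_s^2,\qquad X_0=0.$$

Write $\Theta=\Theta(0,T,0)$ and $\varepsilon=1/100$. The diffusion $Y$ provides some $\bar\gamma\in\Theta$ and a compact Lebesgue null set $K\subset\mathbb R$ with $\bar\gamma^2(K\times\mathbb R)>1-\varepsilon$.

We claim that, for every interval $I$,

$$\sup_{\gamma\in\Theta}\Big|\int1_I(x_1)e^{inx_2}\,\gamma^2(dx)\Big|\longrightarrow0\qquad\text{as }n\to\infty.\tag{4.9}$$

If $1_I$ is replaced by a Lipschitz function $\chi$ with $|\chi|\le1$, conditioning at time $T-\delta$ bounds the integral by $C\,\mathrm{Lip}(\chi)\sqrt\delta+e^{-n^2\delta/2}$. This bound holds on $\Gamma(0,T,0)$, and hence on $\Theta$. Next, let $y$ be an endpoint of $I$ and let $\nu$ be the law of $X^1_T$. For small $\rho$, Lemma 4.3 applied to $X^1$ gives $\nu[y-\rho,y+\rho]\le C\nu[y+2\rho,y+4\rho]$. Therefore

$$\nu[y-\rho,y+\rho]\le\tfrac C{C+1}\,\nu[y-4\rho,y+4\rho].$$

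Small open neighborhoods of the endpoints thus have uniformly small mass, and (4.9) follows.

Let $I_1,I_2,\dots$ be the components of $\mathbb R\setminus K$. Choose $n_j$ so that the supremum in (4.9) for $I_j$ is at most $2^{-j}\varepsilon$ whenever $n\ge n_j$. Set

$$g(x)=\sum_j1_{I_j}(x_1)\sin(n_jx_2).$$

Then $|\int g\,d\gamma^2|\le\varepsilon$ on $\Theta$, so $\Lambda(0,0)\ge-\varepsilon$.

Let $w\in\mathcal S$ satisfy (4.8), and let $h(z)$ be the left side of (4.8). The function $h$ is u.s.c., so $O=\{h<\varepsilon\}$ is open, and it contains $K\times\mathbb R$. By Theorem 2.1(1), some control satisfies $\mathbb P(X_T\in O)>1-\varepsilon$. This remains true if the control is replaced by a constant on a sufficiently short final interval.

After this change, $X_T^1\notin K$ almost surely. The choice of $n_j$ then gives $\mathbb E\,g^2(X_T)\ge(1-\varepsilon)/2$. We also have $h\le-g^-+\varepsilon+1_{O^c}$ and $g^-\ge(g^2-g)/2$. By (4.1) and Fatou's lemma,

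$$w(0,0)\le\mathbb E\,h(X_T)\le-\tfrac14+3\varepsilon<\Lambda(0,0)-\tfrac15.$$

Thus the envelope defined by (4.8) lies strictly below the value, whereas (4.6) recovers it.
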